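# Dag-like protocols with equality need exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum showed that rank-\(r\) decision trees are \(r\)-decision lists. For search problems, decision lists that carry a local proof of their own completeness are known as dag-like communication protocols. We consider such lists in which every term is an equality \(a(x)=b(y)\) between arbitrary functions of the two halves of the input. We prove that finding a collision among \(n>m^2\) pigeons in an \(m\times m\) array of holes requires length \(2^{\Omega(m^{1/25})}\). This gives an exponential answer to the lower bound problem for protocols with equality. For \(n=m^2+1\), the bound persists when each term is any function of at most \(m^{1/26}\) comparisons. Consequently, the bit pigeonhole principle needs exponentially long dag-like refutations in resolution over cutting planes with arbitrary coefficients, provided each line has at most \(m^{1/26}\) inequalities.

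*Keywords:* Decision lists, decision trees, communication complexity, proof complexity, lower bounds

## 1. Introduction

Blum [3] proves that a decision tree of rank \(r\), in the sense of Ehrenfeucht and Haussler [5], can be written as one of Rivest's \(r\)-decision lists [19]. His argument works whatever the tests at the nodes are. Lists with short terms thus capture all small trees, and it is natural to ask what they cannot do when the tests are powerful.

We study this question for search problems. An ordinary list can simply try every possible answer, so we require the list to be *checked*: each term either guarantees an answer or is covered by two earlier terms. Blum's containment carries over to this setting for trees whose leaves have short certificates (Proposition 8). When the input is split between two players, checked lists are the dag-like protocols of Razborov [18], in the form used in [21,8].

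If every term is a single inequality \(a(x)<b(y)\), these protocols correspond to monotone real circuits [13], for which exponential lower bounds are known [17,11,12]. Garg, Göös, Kamath and Sokolov [8] raised the case of two or more inequalities. Folwarczný [7] showed that any constant number of inequalities, from two upward, has the same power as one equality \(a(x)=b(y)\). He posed a superpolynomial lower bound for protocols with equality as the main open problem. To our knowledge, none has been published.

We prove an exponential bound. A checked list of equalities that finds a collision among any number \(n>m^2\) of pigeons in \(m^2\) holes has length \(2^{\Omega(m^{1/25})}\) (Theorem 3). For \(n=m^2+1\), the same is true when each term depends on up to \(m^{1/26}\) comparisons (Theorem 5). The bound transfers to the monotone Karchmer–Wigderson game of the clique function.

It also transfers to resolution over cutting planes, R(CP). Krajíček [14] proved a lower bound for this system that deteriorates with both the size of the coefficients and the number of inequalities per line. Gläser and Pfetsch [9] proved bounds for the tree-like version. Our bound holds for dag-like proofs with arbitrary coefficients, but it still limits the number of inequalities per line. Exponential bounds were recently obtained by Braun [4] for resolution over parities, and by Pang [16] for resolution over low-degree equations in prime fields. Theorem 3 gives another proof of an exponential bound for parities, and it uses no algebraic property of the tests.

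### 1.1. Definitions

Logarithms are to base 2. Fix \(n>m^2\) and let \(X=Y=[m]^n\). An input \((x,y)\in X\times Y\) places pigeon \(j\) in hole \((x_j,y_j)\). A *collision* is a pair of distinct pigeons in the same hole, and every input has one. A collision is *inside* \(I\subseteq[n]\) if both of its pigeons belong to \(I\).

A *checked list* of length \(s\) is a sequence of sets \(E_1,\dots,E_s\subseteq X\times Y\), called *items*, such that \(E_s=X\times Y\) and each \(E_v\) satisfies one of the following.

- It is an *answer item*: some fixed pair of pigeons is a collision for every input in \(E_v\). The empty set qualifies.
- It is *covered*: \(E_v\subseteq E_u\cup E_w\) for some \(u,w<v\), possibly equal.

The first item containing a given input is always an answer item. So the answer items form an ordinary decision list for finding a collision, and the other items prove that this list misses no input.

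An *equality set* is a set \(\{(x,y):a(x)=b(y)\}\), where \(a\) and \(b\) are arbitrary functions. Rectangles \(A\times B\) are equality sets, and so are intersections of equality sets. A *comparison* is given by real-valued functions \(a,b\), and its outcome tells whether \(a(x)\) is less than, equal to, or greater than \(b(y)\). In a *checked \(r\)-list*, membership in each item is determined by the outcomes of at most \(r\) comparisons, which may vary with the item.

The *density* of a set \(N\) in a nonempty set \(B\) is \(d(N\mid B)=|N\cap B|/|B|\). A nonempty set \(B\subseteq[m]^n\) is *\((I,p)\)-spread* if all its members agree on \(I\), and
\[
\Pr_{y\in B}[y_J=\beta]\le p^{|J|}
\]
for every \(J\subseteq[n]\setminus I\) and \(\beta\in[m]^J\). If \(p\le4/m\), and \(j\ne k\) are not both in \(I\), then
\[
\Pr_{y\in B}[y_j=y_k]\le\max(p,\,mp^2)\le16/m. \tag{1}
\]

Throughout, \(m\) is sufficiently large and
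\[
\ell=\lfloor m^{1/25}\rfloor .
\]
Families of sets may contain repetitions. The *weight* in \(B\) of a family \(\mathcal N\) is
\[
\operatorname{wt}(\mathcal N\mid B)=\sum_{N\in\mathcal N}d(N\mid B)^{1/\ell^2}.
\]

## 2. The lower bound

We need two lemmas. The first is the standard step for restoring density (see [10]).

**Lemma 1.** *Let \(B\) be \((I,p)\)-spread, let \(R\subseteq B\) have density at least \(\delta>0\) in \(B\), and let \(q>p\). There are a set \(J\) disjoint from \(I\), with \((q/p)^{|J|}\le1/\delta\), and an \((I\cup J,q)\)-spread set \(P\subseteq R\) with \(d(P\mid R)\ge q^{|J|}\).*

**Proof.** Choose a maximal \(J\subseteq[n]\setminus I\) for which some \(\beta\) has \(\Pr_{y\in R}[y_J=\beta]\ge q^{|J|}\). The empty set is a candidate. Let \(P=\{y\in R:y_J=\beta\}\). Any violation of spreadness in \(P\) would allow us to enlarge \(J\). Also, \(\delta q^{|J|}\le d(P\mid B)\le p^{|J|}\). \(\square\)

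The second lemma concerns passing from \(B\) to one of many subsets, called *pieces*. A family of small weight in \(B\) may have large weight in some pieces. We show that all such pieces can be covered by a new family whose weight is hardly larger than that of the old one.

Let \(\mathcal P\) be a family of at most \(2^{\ell^5}\) nonempty pieces of \(B\), with no point lying in more than \(2^\ell\) of them. For a set \(N\) and an integer \(0\le k\le2\ell\), let \(N^{(k)}\) be the union of the pieces \(P\in\mathcal P\) with
\[
d(N\mid P)>\max\bigl\{2^{4\ell}\,d(N\mid B),\ 2^{-3\ell-k\ell^2}\bigr\}. \tag{2}
\]

**Lemma 2.** *Let \(\mathcal N\) be a family of at most \(4^\ell\) sets, each of density at most \(2^{-7\ell}\) in \(B\), and let \(W=\operatorname{wt}(\mathcal N\mid B)\). There are integers \(0\le k_N\le2\ell\) such that the family \(\mathcal N^*=(N^{(k_N)})_{N\in\mathcal N}\) has the following properties.*

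*(a) Every member of \(\mathcal N^*\) has density at most \(2^{-3\ell}\) in \(B\), and \(\operatorname{wt}(\mathcal N^*\mid B)\le2^{7/\ell}W\).*

*(b) If \(P\in\mathcal P\) is contained in no member of \(\mathcal N^*\), then every member of \(\mathcal N\) has density at most \(2^{-3\ell}\) in \(P\), and \(\operatorname{wt}(\mathcal N\mid P)\le2^{4/\ell}W+3\ell^7\).*

**Proof.** Each point lies in at most \(2^\ell\) pieces. So for \(\theta>0\), the union of the pieces with \(d(N\mid P)>\theta\) has density at most \(2^\ell d(N\mid B)/\theta\) in \(B\). Applying this to both thresholds in (2) gives
\[
d(N^{(k)}\mid B)\le\min\bigl\{2^{-3\ell},\ 2^{4\ell+k\ell^2}d(N\mid B)\bigr\}. \tag{3}
\]
(If \(d(N\mid B)=0\), then \(N^{(k)}\) is empty.) Moreover, a piece with \(d(N\mid P)>2^{-3\ell}\) satisfies (2) for every \(k\). Thus both statements about densities hold for any choice of the \(k_N\).

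To obtain the weights, choose the \(k_N\) independently, with
\[
\Pr[k_N\ge k]=\ell^{-2}2^{-k}\qquad(1\le k\le2\ell).
\]
The nonnegative variable \(2^{k_N}-1\) has mean \(\sum_{k=1}^{2\ell}2^{k-1}\ell^{-2}2^{-k}=1/\ell\). By (3) and Markov's inequality, with probability at least \(1/2\),
\[
\operatorname{wt}(\mathcal N^*\mid B)\le2^{4/\ell}\sum_N2^{k_N}d(N\mid B)^{1/\ell^2}\le2^{4/\ell}(1+2/\ell)W\le2^{7/\ell}W.
\]

Now fix a piece \(P\) with \(\operatorname{wt}(\mathcal N\mid P)>2^{4/\ell}W+3\ell^7\). The members with \(d(N\mid P)\le2^{4\ell}d(N\mid B)\) contribute at most \(2^{4/\ell}W\) to this weight. Those with \(d(N\mid P)\le2^{-3\ell-2\ell^3}\) contribute at most \(4^\ell2^{-2\ell}=1\). The remaining members therefore contribute at least \(2\ell^7\).

For each remaining \(N\), let \(k\in\{0,\dots,2\ell\}\) be least such that (2) holds. Then \(P\subseteq N^{(k_N)}\) whenever \(k_N\ge k\). If \(k=0\), this is certain. If \(k\ge1\), minimality gives \(d(N\mid P)^{1/\ell^2}\le2^{1-k}\). In either case,
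\[
\Pr\bigl[P\subseteq N^{(k_N)}\bigr]\ge\frac{d(N\mid P)^{1/\ell^2}}{2\ell^2}.
\]
By independence, \(P\) is contained in no member of \(\mathcal N^*\) with probability at most \(e^{-\ell^5}\). So (b) fails with probability at most \((2/e)^{\ell^5}<1/2\), and some choice satisfies both (a) and (b). \(\square\)

Here is the plan of the main proof. An adversary holds a large rectangle inside an item, on which no collision has been fixed, and moves toward the front of the list. Each move costs him part of the rectangle, so he must repeatedly enlarge it again. The difficulty is that an equality set is a union of disjoint blocks, and these may be so small that no enlargement is possible. He has to avoid small blocks in advance.

We therefore give him a family of *hazards* to avoid, and double the distance he can travel by induction. To advance \(2t\) items, he advances \(t\), enlarges his rectangle to a piece, and advances \(t\) more. The hazards for the first half are the places from which the second half could not start. By Lemma 2, these have almost the same weight as the original hazards. Only a few hazards can become too dense, and he deletes those outright. The losses are paid once per level of the recursion, rather than once per move.

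Several ingredients have earlier sources. The doubling follows Savitch [20], and the weight resembles the potential of Erdős and Selfridge [6]. The random thresholds in Lemma 2 were suggested by the random radii of Linial and Saks [15]. Cutting blocks into spread pieces and discarding rare inputs is as in [8]. Restarting a walk through a proof was used in [1] for proofs of bounded depth.

**Theorem 3.** *For all sufficiently large \(m\) and all \(n>m^2\), every checked list of equality sets has length greater than \(2^\ell\).*

**Proof.** Suppose that the list has items \(E_v=\{(x,y):a_v(x)=b_v(y)\}\) for \(1\le v\le s\), with \(s\le2^\ell\). Put \(g=2\ell^3\) and \(h=7000\,\ell^{11}\). For \(0\le i\le\ell\), put
\[
p_i=2^{2i/\ell}/m,\qquad W_i=3i\ell^7\,2^{8i/\ell},\qquad Q_i=(2\ell+2)^i\,2^{3\ell^3}.
\]
Then \(p_i\le4/m\), \(W_i\le768\ell^8\) and \(Q_i+1\le2^{4\ell^3}\). For \(i<\ell\), we also have
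\[
W_{i+1}\ge2^{8/\ell}W_i+3\ell^7. \tag{4}
\]

A *position of level \(i\)* is a tuple \((A,B,I,\mathcal N)\). Here \(A\subseteq X\), \(B\subseteq Y\) and \(I\subseteq[n]\), and each \(x\in A\) has a family \(\mathcal N(x)\) of subsets of \(Y\), its hazards. We require:

- **(P1)** \(d(A\mid X)\ge2^{-ih}\).
- **(P2)** \(B\) is \((I,p_i)\)-spread, and \(|I|\le2i\ell^4\).
- **(P3)** No input in \(A\times B\) has a collision inside \(I\).
- **(P4)** Each \(\mathcal N(x)\) has at most \(i2^\ell\) members, all of density at most \(2^{-3\ell}\) in \(B\), and \(\operatorname{wt}(\mathcal N(x)\mid B)\le W_i\).
- **(P5)** At most \(Q_i\) distinct sets occur as hazards, over all \(x\in A\).

We say that the position *reaches* item \(w\) if the following holds. For every map \(J\) assigning to each \(y\in B\) a set of at most \(2\ell^5\) pigeons, there is an input \((x,y)\in(A\times B)\cap E_w\) such that \(y\) lies in no hazard of \(x\), and \((x,y)\) has no collision inside \(J(y)\).

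**Claim.** *A position of level \(i\) with \(A\times B\subseteq E_v\) reaches some item \(w\le v-2^{\ell-i}\).*

The claim implies the theorem. The position with \(A=X\), \(B=Y\), \(I=\emptyset\) and no hazards has level 0 and lies in \(E_s\). It would reach an item numbered at most \(s-2^\ell\le0\), and there is none. We prove the claim by downward induction on \(i\).

*Base case: \(i=\ell\).* By (P3) and (1), no pair of pigeons collides on all of \(A\times B\). Hence \(E_v\) is covered by two earlier items.

Apply Lemma 1 to \(A\subseteq X\), with \(p=1/m\) and \(q=2/m\). This gives an \((S,2/m)\)-spread set \(A'\subseteq A\) with \(|S|\le\ell h\). One of the two covering items, say \(E_w\), contains at least half of \(A'\times B\). We show that the position reaches \(w\).

Given a map \(J\), choose \((x,y)\) uniformly from \(A'\times B\), and consider three events.

1. The point \(y\) lies in a hazard of \(x\). By (P4), this has probability at most \(\ell2^{-2\ell}\).
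2. Two pigeons of \(S\), not both in \(I\), have the same \(y\)-value. By (1), this has probability at most \(16(\ell h)^2/m\).
3. Two pigeons of \(J(y)\), not both in \(S\), have the same \(x\)-value. Conditioning on \(y\) and applying (1) to \(A'\) bounds this probability by \(16(2\ell^5)^2/m\).

Since \(m\ge\ell^{25}\), the three bounds sum to \(O(1/\ell)\), which is less than \(1/2\). So some input in \((A'\times B)\cap E_w\) avoids all three events. A collision of this input inside \(J(y)\) would lie inside \(S\), because event 3 fails. It would then lie inside \(I\), because event 2 fails. This is excluded by (P3), and the base case is proved.

*Inductive step.* Let \(i<\ell\), and assume the claim for level \(i+1\).

*Step 1: delete the dense hazards.* Call a hazard *dense* if its density in \(B\) exceeds \(2^{-8\ell}\). A dense hazard contributes at least \(2^{-8/\ell}\ge1/2\) to the weight, so each \(x\) has at most \(1536\ell^8\) of them. By (P5), the set of dense hazards of \(x\) takes at most
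\[
(Q_i+1)^{1536\ell^8}\le2^{6144\ell^{11}}
\]
values as \(x\) varies. Let \(A_1\subseteq A\) consist of the \(x\) that give the most frequent value, so that
\[
d(A_1\mid A)\ge2^{-6144\ell^{11}}. \tag{5}
\]
Let \(B_1\) be \(B\) with these common dense hazards removed. For \(x\in A_1\), let \(\mathcal N_1(x)\) be the family of its other hazards.

We have \(d(B_1\mid B)\ge1-\ell2^{-2\ell}\ge2^{-1/\ell}\). Therefore \(B_1\) is \((I,2^{1/\ell}p_i)\)-spread. Also, every member of \(\mathcal N_1(x)\) has density at most \(2^{-7\ell}\) in \(B_1\), and
\[
\operatorname{wt}(\mathcal N_1(x)\mid B_1)\le2^{1/\ell}W_i. \tag{6}
\]

*Step 2: cut the blocks into pieces.* For each item \(u\) and each value \(c\), consider the *class* \(\{y\in B_1:b_u(y)=c\}\). As long as what is left of this class has density at least \(2^{-g}\) in \(B_1\), remove from it a piece \(P\) given by Lemma 1, with \(p=2^{1/\ell}p_i\) and \(q=p_{i+1}\). Label the piece \((u,c)\).

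Since \(q/p=2^{1/\ell}\), each piece \(P\) is \((I_P,p_{i+1})\)-spread for some \(I_P\supseteq I\) with
\[
|I_P|\le|I|+g\ell\le2(i+1)\ell^4 .
\]
Its density in \(B_1\) is at least \(2^{-g}m^{-g\ell}\). The pieces belonging to one item are disjoint. So each point lies in at most \(2^\ell\) pieces, and the total number of pieces is at most \(2^{\ell+g}m^{g\ell}\le2^{\ell^5}\), because \(\log m=O(\log\ell)\).

Each class leaves a *remainder* of density less than \(2^{-g}\) in \(B_1\). For each item, gather its remainders into *bins*, closing a bin as soon as its density reaches \(2^{-g}\). This gives at most \(2^g+1\) bins per item, each of density less than \(2^{1-g}\).

*Step 3: choose the hazards for the first half.* For each \(x\in A_1\), apply Lemma 2 to \(B_1\), the family of all pieces, and \(\mathcal N_1(x)\). Call the result \(\mathcal N^*(x)\). Form \(\mathcal N_2(x)\) by adding to \(\mathcal N^*(x)\), for each item \(u\), the bin that holds the remainder of the class \((u,a_u(x))\), if that remainder is nonempty.

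At most \(2^\ell\) bins are added. Each has density below \(2^{-3\ell}\) and contributes at most \(2^{-\ell}\) to the weight. By Lemma 2(a), (6) and (4),
\[
\operatorname{wt}(\mathcal N_2(x)\mid B_1)\le2^{8/\ell}W_i+1\le W_{i+1}.
\]
The pieces do not depend on \(x\), so \(N^{(k)}\) is determined by \(N\) and \(k\). The number of distinct sets in all the families \(\mathcal N_2(x)\) is thus at most
\[
(2\ell+1)Q_i+2^\ell(2^g+1)\le Q_{i+1}.
\]
Hence \(\mathcal N_2\) satisfies (P4) and (P5) at level \(i+1\), with respect to \(B_1\).

For a piece \(P\) labelled \((u,c)\), let \(A_P\) be the set of \(x\in A_1\) such that:

- \(a_u(x)=c\);
- \(P\) is contained in no member of \(\mathcal N^*(x)\);
- \((x,y)\) has no collision inside \(I_P\) for \(y\in P\).

The last condition does not depend on the choice of \(y\), since all members of \(P\) agree on \(I_P\).

Call \(P\) *rare* if \(d(A_P\mid A_1)<2^{-\ell^5-1}\). Let \(A_2\) be \(A_1\) with \(A_P\) removed for every rare \(P\). Then \(d(A_2\mid A_1)\ge1/2\), and by (5), \(A_2\) satisfies (P1) at level \(i+1\).

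*Step 4: travel the first half.* We have shown that \((A_2,B_1,I,\mathcal N_2)\) is a position of level \(i+1\), and its rectangle lies in \(E_v\). By induction, it reaches an item
\[
u\le v-2^{\ell-i-1}.
\]
Set \(J(y)=I_P\) if \(y\) lies in a piece \(P\) belonging to item \(u\), and \(J(y)=\emptyset\) otherwise. Let \((x,y)\) be the input supplied for this map.

Since \((x,y)\in E_u\), the point \(y\) is in the class \((u,a_u(x))\). It avoids the bins in \(\mathcal N_2(x)\), so it lies in a piece \(P\) of that class. It also avoids every member of \(\mathcal N^*(x)\), so none of them contains \(P\). Finally, \((x,y)\) has no collision inside \(I_P\). Thus \(x\in A_P\). As \(x\) also belongs to \(A_2\), the piece \(P\) is not rare.

*Step 5: travel the second half.* We check that \((A_P,P,I_P,\mathcal N_1)\) is a position of level \(i+1\).

- (P1) follows from (5), since \(P\) is not rare and \(6144\ell^{11}+\ell^5+1\le h\).
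- (P2) was established in Step 2.
- (P3) is part of the definition of \(A_P\).
- (P4) follows from Lemma 2(b), together with (6) and (4).
- (P5) is inherited from \(\mathcal N\).

The rectangle \(A_P\times P\) lies in \(E_u\). By induction, this position reaches an item
\[
w\le u-2^{\ell-i-1}\le v-2^{\ell-i}.
\]
Every input \((x,y)\) that it supplies lies in \(A\times B\), and \(y\) avoids the hazards in \(\mathcal N_1(x)\). Since \(x\in A_1\) and \(y\in B_1\), the point \(y\) avoids the dense hazards of \(x\) as well. So the original position reaches \(w\). This proves the claim and the theorem. \(\square\)

## 3. Consequences

We first pass from one equality to many comparisons. The next lemma is essentially Folwarczný's simulation [7, Theorem 2]. We include a proof because our items need not be conjunctions.

**Lemma 4.** *A checked \(r\)-list of length \(s\) can be converted into a checked list of equality sets of length at most \(sn^{6r}\).*

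**Proof.** A comparison depends only on the relative order of at most \(2m^n\) numbers. We may therefore take \(a(x)\) and \(b(y)\) to be strings of \(t=\lceil\log(2m^n)\rceil\) bits, compared lexicographically.

Scan the two strings from the left. Split the set on which their first \(j\) bits agree according to whether the next bits agree. If they differ, split again according to which is larger. This gives a binary tree of \(4t+1\le n^2\) equality sets. Each inner node is the union of its children, and each leaf determines the outcome of the comparison.

A *cell* of \(E_v\) is an intersection of leaves, one for each comparison of \(E_v\), that is contained in \(E_v\). There are at most \(n^{2r}\) cells. We describe \(E_s\) with no comparisons, so its only cell is \(X\times Y\). The cells of an answer item are answer items.

Suppose that \(E_v\) is covered by \(E_u\) and \(E_w\). Starting from each cell of \(E_v\), scan the comparisons of \(E_u\) and \(E_w\) one after another. This gives a tree of at most \(n^{4r}\) equality sets, and each nonempty leaf lies in a cell of \(E_u\) or of \(E_w\). List all these sets in order of \(v\), putting children before parents. \(\square\)

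Theorem 3 and Lemma 4 together give the following.

**Theorem 5.** *For sufficiently large \(m\) and all \(n>m^2\), every checked \(r\)-list has length greater than \(2^\ell/n^{6r}\). In particular, if \(n=m^2+1\) and \(r\le m^{1/26}\), the length is \(2^{\Omega(m^{1/25})}\).*

Some limit on \(r\) is necessary, as observed in [7]. With \(r=\binom n2\), the items "pair \(j\) collides" and "none of the first \(j\) pairs collides" form a checked list of length \(O(n^2)\).

In the monotone Karchmer–Wigderson game for a graph property, one player holds a graph with the property and the other holds a graph without it. They must find an edge of the first graph that is missing from the second. A protocol with equality, of out-degree two, is a checked list of equality sets for this search problem.

**Corollary 6.** *On graphs with \(m^2+1\) vertices, every protocol with equality of out-degree two for the monotone Karchmer–Wigderson game of the \((m+1)\)-clique function has size \(2^{\Omega(m^{1/25})}\). This holds even if the second graph is promised to be \(m\)-colourable.*

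**Proof.** Given \(x\), join \(j\) and \(k\) when \(x_j=x_k\). This graph has a clique of size \(m+1\). Given \(y\), join \(j\) and \(k\) when \(y_j\ne y_k\). This graph is \(m\)-colourable. An edge of the first graph missing from the second is a collision, so Theorem 3 applies. \(\square\)

Now let \(m\) be a power of two. The *bit pigeonhole formula* describes the hole of each pigeon by \(2\log m\) Boolean variables. For each hole and each pair of pigeons, it has a clause saying that they are not both in that hole. A *semantic refutation* is a sequence of Boolean conditions, called lines, that ends with the false condition. Each line must be implied, over \(0/1\) assignments, by one clause or by two earlier lines.

**Corollary 7.** *Let \(n=m^2+1\). Suppose that every line of a semantic refutation of the bit pigeonhole formula is a Boolean function of at most \(m^{1/26}\) conditions. Suppose also that each condition is a linear inequality with arbitrary real coefficients, or a system of any number of linear equations over a ring. Then the refutation has \(2^{\Omega(m^{1/25})}\) lines.*

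**Proof.** Let \(x_j\) and \(y_j\) be the two halves of the description of pigeon \(j\). The sets of assignments that falsify the successive lines form a checked list. Moving the \(y\)-variables to the right turns a linear inequality into a comparison. It turns a system of equations into a single equality \(a(x)=b(y)\), which is decided by one comparison after the values are numbered. Now apply Theorem 5. \(\square\)

Corollary 7 covers dag-like R(CP) with at most \(m^{1/26}\) inequalities per line. It says nothing about R(CP) with lines of unrestricted width. For resolution over parities no such restriction arises, since each line is the negation of a single linear system.

We end by returning to trees. A *comparison tree* is a binary decision tree in which each question is decided by one comparison and each leaf is labelled with a pair of pigeons. It is *\(k\)-certified* if, for every leaf, some \(k\) or fewer of the outcomes on its path already imply that its label is a collision. Contradictory outcomes count as implying this.

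A leaf has rank 0. An inner node has the larger of the ranks of its children if these differ, and their common rank plus one otherwise. The next statement is Blum's containment for checked lists. Its counterpart for resolution is due to Ben-Sasson and Wigderson [2].

**Proposition 8.** *A \(k\)-certified comparison tree of rank \(r\) with \(S\) leaves yields a checked \((r+k)\)-list of length at most \((k+1)S\). Consequently, for sufficiently large \(m\), every such tree has \(k+\log S>\ell/(7\log n)\).*

**Proof.** At each inner node, choose an edge to a child of smaller rank than the node, and call it *light*. For a leaf \(z\), let \(T_z\) be the conjunction of the outcomes on the light edges of its path. There are at most \(r\) of these. Order the leaves depth-first, taking light edges first. The terms \(T_z\), in this order, form Blum's decision list, and the last of them is identically true.

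Let \(c_1,\dots,c_j\), where \(j\le k\), be the outcomes in the certificate of \(z\) that are not light. Replace \(T_z\) by the items
\[
T_z\wedge c_1\wedge\dots\wedge c_i\qquad(i=j,\,j-1,\,\dots,\,0).
\]
The first of these is an answer item. For \(i\ge1\), let \(z'\) be the last leaf below the light edge opposite to \(c_i\). Then \(z'\) precedes \(z\), and \(T_z\wedge\neg c_i\) implies \(T_{z'}\). So the item with index \(i-1\) is covered by the item with index \(i\) and by \(T_{z'}\). The list is therefore checked.

Theorem 5 now gives \((k+1)S\,n^{6(r+k)}>2^\ell\). Since \(r\le\log S\), the stated inequality follows. \(\square\)

## References

[1] Y. Alekseev and D. Itsykson, Lifting to bounded-depth and regular resolutions over parities via games, in: *Proc. STOC* (2025).

[2] E. Ben-Sasson and A. Wigderson, Short proofs are narrow—resolution made simple, *J. ACM* 48 (2001) 149–169.

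[3] A. Blum, Rank-\(r\) decision trees are a subclass of \(r\)-decision lists, *Inform. Process. Lett.* 42 (1992) 183–185.

[4] K. Braun, An exponential lower bound for the bit pigeonhole principle in resolution over parities, arXiv:2609.23015 (2026).

[5] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, *Inform. and Comput.* 82 (1989) 231–246.

[6] P. Erdős and J.L. Selfridge, On a combinatorial game, *J. Combin. Theory Ser. A* 14 (1973) 298–301.

[7] L. Folwarczný, On protocols for monotone feasible interpolation, arXiv:2201.05662 (2022).

[8] A. Garg, M. Göös, P. Kamath and D. Sokolov, Monotone circuit lower bounds from resolution, in: *Proc. STOC* (2018).

[9] M. Gläser and M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, in: *Proc. SODA* (2024).

[10] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, in: *Proc. FOCS* (2017).

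[11] A. Haken and S.A. Cook, An exponential lower bound for the size of monotone real circuits, *J. Comput. System Sci.* 58 (1999) 326–335.

[12] P. Hrubeš and P. Pudlák, Random formulas, monotone circuits, and interpolation, in: *Proc. FOCS* (2017).

[13] P. Hrubeš and P. Pudlák, A note on monotone real circuits, *Inform. Process. Lett.* 131 (2018) 15–19.

[14] J. Krajíček, Discretely ordered modules as a first-order extension of the cutting planes proof system, *J. Symbolic Logic* 63 (1998) 1582–1596.

[15] N. Linial and M. Saks, Low diameter graph decompositions, *Combinatorica* 13 (1993) 441–454.

[16] S. Pang, A degree–size relation for resolution over polynomials, arXiv:2610.00837 (2026).

[17] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, *J. Symbolic Logic* 62 (1997) 981–998.

[18] A.A. Razborov, Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic, *Izv. Math.* 59 (1995) 205–227.

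[19] R.L. Rivest, Learning decision lists, *Machine Learning* 2 (1987) 229–246.

[20] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *J. Comput. System Sci.* 4 (1970) 177–192.

[21] D. Sokolov, Dag-like communication and its applications, in: *Proc. CSR* (2017).
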